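\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ba}{{\bf a}}
\newcommand{\ha}{\widehat{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\ve}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\vm}{{\bf m}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\btau}{{\boldsymbol\tau}}
\newcommand{\bsig}{{\boldsymbol\sigma}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\hK}{\widehat K}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
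\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact range of the finite criterion of uniform LP duality for polynomial systems on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostyukova, Tchemisova and Dudina characterized the uniform LP duality of a consistent linear copositive system by finitely many inclusions. Their criterion rests on the fact that such a system acquires uniform LP duality once finitely many redundant linear inequalities are appended to it.

We determine how far this fact extends. Let $T\subset\R^q$ be an arbitrary convex body and let $d\ge2$. Consider linear semi-infinite systems indexed by $T$ whose coefficients are polynomials of degree at most $d$ in the index. Finitely many additional inequalities suffice for all consistent systems of this kind if and only if $q=1$, or $d=q=2$, or $d=2$ and $T$ is a polytope. For $d=q=2$, six inequalities together with the equations of the affine hull of the feasible set always suffice, and for some bodies six are needed. For semialgebraic $T$ in the remaining cases, the family of inequalities needed in the worst case has dimension exactly $q-2$ if $d=2$, and $q-1$ if $d\ge3$. In particular, finiteness fails for copositivity over every non-polyhedral proper cone of dimension at least four, and for copositive cubic forms in three variables.
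\end{abstract}

\noindent{\bf Keywords:} semi-infinite programming, copositive programming, uniform LP duality, immobile indices, polytopes

\section{Introduction}

Many problems of conic optimization ask that a polynomial depending affinely on the decision variables be non-negative on a given convex set. In copositive programming (CoP) the polynomial is quadratic and the set is a simplex. Replacing the simplex by a base of another cone leads to set-semidefinite optimization \cite{EJ}, and raising the degree leads to optimization over copositive tensors \cite{Qi}. All these are problems of linear semi-infinite programming (SIP).

A constraint system yields {\it uniform LP duality} if it behaves like a finite linear system: whenever a linear cost is bounded below on the feasible set, the dual problem attains the primal value. Duffin, Jeroslow and Karlovitz \cite{DJK} showed that this is equivalent to the closedness of a cone generated by the coefficients. The property belongs to the system and not to its feasible set, and it can always be restored by appending all valid linear inequalities. For explicit criteria and explicit strong duals, what matters is whether finitely many of them are enough.

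Two important cases are known in which they are. For a semidefinite system it suffices to append the equations of the span of the minimal face \cite{RTW}; an explicit criterion of uniform LP duality for these systems is due to Pataki \cite{Pataki}. For copositive systems Pataki's conditions are not sufficient. Nevertheless, Kostyukova, Tchemisova and Dudina \cite{KTD}, building on the regularization by immobile indices \cite{KT}, found finitely many inequalities that restore uniform LP duality. Their criterion states that the original system has this property exactly when these inequalities are already conic combinations of its constraints.

Less is known for other index sets and higher degrees. Optimality conditions based on immobile indices were obtained for non-polyhedral index sets, under additional assumptions, in \cite{KT17}. Nishijima and Louren\c co \cite{NL} classified the faces of the copositive cone over a second-order cone and identified those that are not exposed. The classical theorems of Mirkil \cite{Mirkil} and Klee \cite{Klee} recognize polyhedral cones by the closedness or polyhedrality of their projections. These results do not settle the question of finiteness. Indeed, the usual copositive cone already has non-exposed faces, and its dual has non-closed projections.

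The purpose of this paper is to find all pairs, consisting of a convex body $T\subset\R^q$ and a degree $d\ge2$, to which the finiteness result of \cite{KTD} extends. We prove the following.
\begin{itemize}
\item It extends exactly when $q=1$, or $d=q=2$, or $d=2$ and $T$ is a polytope (Theorem \ref{T1}). No regularity of the boundary of $T$ is assumed. Thus for $q\ge3$ the result characterizes the setting in which it was proved.
\item For $d=q=2$, at most six inequalities are needed besides linear equations, whatever the body and the number of variables. The constant six is sharp (Proposition \ref{P-plane} and Example 1).
\item For semialgebraic $T$, the worst-case dimension of the family of required inequalities is $q-2$ if $d=2$ and $T$ is not a polytope, and $q-1$ if $d\ge3$ (Theorem \ref{T2}).
\end{itemize}

Section \ref{s2} fixes the setting and collects the tools. The classification is proved in section \ref{s3}, and the dimension formula in section \ref{s4}. Section \ref{s5} presents explicit examples. In section \ref{s6} we translate the results into conic language and find the range of the regularized problem used in \cite{KTD}. Conclusions follow in section \ref{s7}, and two auxiliary statements are proved in the Appendix.

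\section{Problem statement and preliminary results}\label{s2}

For a set $B$, we write $\cone B$ for the set of finite non-negative combinations of its elements, with $\cone\emptyset=\{\bo\}$. A convex cone is {\it proper} if it is closed, pointed and has non-empty interior. By ${\cal S}^r_+$ we denote the cone of positive semidefinite matrices in the space ${\cal S}^r$ of symmetric $r\times r$ matrices. We will often use the following standard fact: if a compact set $W$ lies in a closed pointed convex cone and $\bo\notin W$, then $\cone W$ is closed.

Throughout, $T\subset\R^q$, $q\ge1$, is a {\it convex body}, that is, a compact convex set with non-empty interior. For $\btau\in T$, denote the cone of feasible directions and the tangent cone by
$$\dir(\btau):=\cone(T-\btau),\qquad C(\btau):=\cl\dir(\btau).$$
By convexity, $\inte C(\btau)\subset\dir(\btau)$.

Let $\ba=(a_0,a_1,\dots,a_n)^\top$ be a vector of real polynomials on $\R^q$ of degree at most $d$. We call
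\begin{equation}\label{S}
(1,\bx^\top)\,\ba(\bt)\ge0\quad\forall\,\bt\in T
\end{equation}
a {\it system of degree $d$ on $T$}. Its solution set $X\subset\R^n$ is always assumed to be non-empty. The primal and dual problems are
$${\bf P}:\quad \min\ \bc^\top\bx\ \ \mbox{s.t. }\bx\in X,$$
$${\bf D}:\quad \max\ -w_0\ \ \mbox{s.t. }(w_0,\bc^\top)^\top\in\cone\ba(T).$$
The system yields {\it uniform LP duality} if, for every $\bc$ with $Val({\bf P})>-\infty$, problem $({\bf D})$ has a feasible solution of value $Val({\bf P})$. Denote
$$\ve_0:=(1,0,\dots,0)^\top,\qquad K:=\cone\bigl(\ba(T)\cup\{\ve_0\}\bigr).$$
These definitions make sense for any family of linear inequalities, and the following lemma holds in that generality (see \cite{DJK,GL}).

\begin{lemma}\label{L-Farkas}
For a consistent system, the inequality $(1,\bx^\top)\bb\ge0$ holds on $X$ iff $\bb\in\cl K$. The system yields uniform LP duality iff $K$ is closed.
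\end{lemma}

\begin{definition}
A set $B\subset\R^{n+1}$ is a {\em closing set} of system (\ref{S}) if the inequalities $(1,\bx^\top)\bb\ge0$, $\bb\in B$, hold on $X$, and system (\ref{S}) together with these inequalities yields uniform LP duality.
\end{definition}

By Lemma \ref{L-Farkas}, $B$ is a closing set iff
\begin{equation}\label{closing}
K+\cone B=\cl K .
\end{equation}
Every closing set therefore gives a criterion: system (\ref{S}) yields uniform LP duality iff $B\subset K$. The vectors $\bb(k,j)$ in the criterion of \cite[Proposition 3]{KTD} form a finite closing set, as the proof given there shows. Up to a constant factor, they are first derivatives of $\ba$ at finitely many immobile indices.

\begin{remark}
{\rm For one fixed system a finite test exists for a trivial reason: take any vector of $\cl K\setminus K$, if there is one. Closing sets are the tests that remain valid when redundant constraints are added. Precisely, a set $B\subset\cl K$ is closing iff, for every system obtained from (\ref{S}) by appending inequalities valid on $X$, uniform LP duality is equivalent to the inclusion of $B$ in the cone of that system. Necessity follows from (\ref{closing}); for sufficiency, append $B$ itself. By a finite criterion we always mean a finite closing set.}
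\end{remark}

We first prepare a tool for upper bounds. Denote
$$L:=\cl K\cap(-\cl K)=\{\bb:(1,\bx^\top)\bb=0\ \ \forall\,\bx\in X\}.$$
Let $F$ consist of a basis of $L$ and the opposite vectors. Appending $F$ means appending the equations of the affine hull of $X$. Let $\pi$ be the orthogonal projection onto $L^\perp$, and set
$$\hK:=\pi(\cl K)=\cl K\cap L^\perp,\qquad \ha:=\pi\ba .$$
The cone $\hK$ is closed and pointed. The set of {\it immobile indices} is
$$T_{im}:=\{\bt\in T:(1,\bx^\top)\ba(\bt)=0\ \ \forall\,\bx\in X\}=\{\bt\in T:\ha(\bt)=\bo\}.$$

\begin{lemma}\label{L-upper}
Suppose that a compact set $W\subset\hK\setminus\{\bo\}$ and a set $B\subset\hK$ satisfy
\begin{equation}\label{WB}
\ha(T)\subset\cone W,\qquad W\subset\cone\bigl(\ha(T)\cup B\bigr).
\end{equation}
Then $B\cup F$ is a closing set.
\end{lemma}
{\bf Proof.} Since $X\ne\emptyset$, we have $\pi\ve_0\ne\bo$. Hence $\cone(W\cup\{\pi\ve_0\})$ is closed, and so is its orthogonal sum with $L$. By the first inclusion in (\ref{WB}), this sum lies between $K$ and $\cl K$, so it equals $\cl K$. By the second inclusion, it is contained in $K+\cone B+L$. $\ \Box$

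\vspace{2mm}

For $\bt\in T\setminus T_{im}$, put $\bnu(\bt):=\ha(\bt)/\|\ha(\bt)\|$. For $\btau\in T_{im}$, let $\Lambda(\btau)$ be the compact set of limit points of $\bnu(\bt)$ as $\bt\to\btau$, $\bt\in T\setminus T_{im}$. The set
\begin{equation}\label{W0}
W_0:=\cl\bnu(T\setminus T_{im})=\bnu(T\setminus T_{im})\cup\bigcup_{\btau\in T_{im}}\Lambda(\btau)
\end{equation}
is a compact subset of $\hK\setminus\{\bo\}$ and satisfies the first inclusion in (\ref{WB}).

If $d=2$, $\btau\in T_{im}$, and $J_\btau$ is the Jacobian matrix of $\ha$ at $\btau$, then Taylor's formula gives
\begin{equation}\label{ray}
\ha\bigl(\btau+\lambda(\bt-\btau)\bigr)=\lambda(1-\lambda)J_\btau(\bt-\btau)+\lambda^2\,\ha(\bt).
\end{equation}
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we see that $J_\btau\bh\in\hK$ for all $\bh\in C(\btau)$.

We now turn to lower bounds. Given a polynomial map $\bg:\R^q\to\R^{n+1}$, denote $Q(\bg):=\cl\cone\bg(T)$. If this cone is proper, we call an extreme ray of $Q(\bg)$ {\it missing} when it contains no non-zero vector $\bg(\bt)$, $\bt\in T$.

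\begin{lemma}\label{L-lower}
Suppose that $Q(\bg)$ is proper. Then there is a non-singular matrix $M$ such that system (\ref{S}) with $\ba=M\bg$ has a compact feasible set with non-empty interior, and $\cl K=MQ(\bg)$. Every closing set of this system contains a non-zero vector of $MR$ for each missing ray $R$.
\end{lemma}
{\bf Proof.} Take $M$ from Proposition \ref{A-norm} (see Appendix), so that $K=M\cone\bg(T)$. Let $B$ be a closing set. By (\ref{closing}), a generator of $MR$ is a conic combination of vectors of $M\bg(T)\cup B\subset\cl K$. Since $MR$ is extreme, all non-zero terms of this combination lie on $MR$. None of them comes from $M\bg(T)$. $\ \Box$

\section{Necessary and sufficient conditions for the existence of finite closing sets}\label{s3}

We begin with the three positive cases. The first is elementary.

\begin{proposition}\label{P-line}
If $q=1$, then every consistent system of any degree on $T$ has a finite closing set.
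\end{proposition}
{\bf Proof.} If $\ha\equiv\bo$, apply Lemma \ref{L-upper} with $W=B=\emptyset$. Otherwise $T_{im}$ is finite. Near $\tau\in T_{im}$ we have $\ha(t)=(t-\tau)^k(\bw+o(1))$ with $\bw\ne\bo$, so $\Lambda(\tau)\subset\{\pm\bw/\|\bw\|\}$. Apply Lemma \ref{L-upper} with $W=W_0$ and $B=\bigcup_{\tau\in T_{im}}\Lambda(\tau)$. $\ \Box$

\vspace{2mm}

Since a polytope is an affine image of a simplex, the second case is the result of \cite{KT,KTD}. We include a short proof for completeness.

\begin{proposition}\label{P-poly}
Let $T$ be a polytope. For every consistent system of degree $2$ on $T$, there exist a compact set $\Omega\subset T\setminus T_{im}$ and a finite set $B\subset\hK$ such that
\begin{equation}\label{Om}
\ha(T)\subset\cone\bigl(\ha(\Omega)\cup B\bigr).
\end{equation}
The finite set $B\cup F$ is a closing set.
\end{proposition}
{\bf Proof.} We count $T$ among its own faces. Let $\Omega$ be the union of the faces that do not meet $T_{im}$. In every other face $G$ choose a point $\btau(G)\in G\cap T_{im}$. Let $B$ consist of the vectors $J_{\btau(G)}(\bv-\btau(G))$, where $\bv$ runs over the vertices of $G$.

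We show by induction on $\dim G$ that $\ha(G)$ lies in the right-hand side of (\ref{Om}) for every face $G$. This is clear if $G\subset\Omega$, and it is clear at the point $\btau(G)$. Any other point of a face $G$ meeting $T_{im}$ lies on a segment joining $\btau(G)$ to a point $\bt$ of a proper face of $G$. We have $J_{\btau(G)}(\bt-\btau(G))\in\cone B$, so (\ref{ray}) and the induction hypothesis give the claim.

It remains to apply Lemma \ref{L-upper} with $W=\ha(\Omega)\cup(B\setminus\{\bo\})$. $\ \Box$

\vspace{2mm}

In the third case the boundary of $T$ may be curved and arbitrarily irregular.

\begin{proposition}\label{P-plane}
Let $T$ be any convex body in $\R^2$. Every consistent system of degree $2$ on $T$ has a closing set $B\cup F$ with $|B|\le6$.
\end{proposition}
{\bf Proof.} Denote $E:=\spn\ha(T)$. This is the span of the coefficient vectors of $\ha$, and its dimension equals that of the space of polynomials spanned by the components of $\ha$. If $\dim E\le2$, then the closed pointed cone $\cone W_0\subset E$ has at most two generators, and we take them as $B$ in Lemma \ref{L-upper}. From now on, let $\dim E\ge3$.

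Suppose first that $\ha$ vanishes on a line $\{\ell=0\}$, where $\ell$ is affine. Then $\ha=\ell\,\vm$ with an affine map $\vm$. The three coefficient vectors of $\vm$ span $E$, so they are linearly independent and $\vm$ vanishes nowhere. If the line contained a point $\btau\in\inte T$, then both vectors $\pm\vm(\btau)$ would be limits of $\ha(\bt)/|\ell(\bt)|\in\hK$. This is impossible because $\hK$ is pointed. Hence we may assume that $\ell>0$ on $\inte T$. Then $W:=\vm(T)$ is a compact subset of $\hK\setminus\{\bo\}$. The set $T\cap\{\ell=0\}$ is empty, a point, or a segment. Let $B$ consist of the values of $\vm$ at its endpoints. Then (\ref{WB}) holds and $|B|\le2$.

Suppose now that $\ha$ vanishes on no line. Then no three points of $T_{im}$ are collinear. The quadratic polynomials vanishing at four points, no three of which are collinear, form a two-dimensional space. Since $\dim E\ge3$, we get $|T_{im}|\le3$. By Lemma \ref{L-upper} and (\ref{W0}), it is enough to find, for each $\btau\in T_{im}$, a set $B(\btau)\subset\hK$ with
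\begin{equation}\label{two}
|B(\btau)|\le2,\qquad \Lambda(\btau)\subset\cone\bigl(\ha(T)\cup B(\btau)\bigr).
\end{equation}
Such a set exists whenever $\Lambda(\btau)$ lies in a two-dimensional subspace: take the generators of the closed pointed cone $\cone\Lambda(\btau)$. Move the origin to $\btau$ and consider three situations.

\vspace{1mm}

{\bf a)} $\rank J_\btau=2$. Then $\ha(\bt)=J_\btau\bt+o(\|J_\btau\bt\|)$, and $\Lambda(\btau)$ lies in the range of $J_\btau$.

\vspace{1mm}

{\bf b)} $\rank J_\btau=1$. In suitable linear coordinates $(u,v)$,
$$\ha=v\,\bw_1+u^2\bw_2+uv\,\bw_3+v^2\bw_4,\qquad\bw_1\ne\bo .$$
If $\bw_1$ and $\bw_2$ are linearly independent, then $\|v\bw_1+u^2\bw_2\|\ge\gamma|v|$ for some $\gamma>0$, while the last two terms are $o(|v|)$. Hence $\Lambda(\btau)\subset\spn\{\bw_1,\bw_2\}$.

If $\bw_2=\kappa\bw_1$, then $\ha=(v+\kappa u^2)\bw_1+uv\,\bw_3+v^2\bw_4$. The vectors $\bw_1,\bw_3,\bw_4$ are linearly independent because $\dim E\ge3$. The identity
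$$v^2=v\cdot(v+\kappa u^2)-\kappa u\cdot uv$$
shows that $v^2=o(\|\ha\|)$. Hence $\Lambda(\btau)\subset\spn\{\bw_1,\bw_3\}$.

\vspace{1mm}

{\bf c)} $J_\btau=0$. Then $\ha$ is homogeneous of degree two. Since it vanishes on no line, $\ha(\bh)\ne\bo$ for $\bh\ne\bo$. Therefore every element of $\Lambda(\btau)$ is a positive multiple of a vector $\ha(\bh)\in\hK$ with $\bh\in C(\btau)$. If $\bh\in\inte C(\btau)$, then $\bh\in\dir(\btau)$ and $\ha(\bh)\in\cone\ha(T)$. The boundary of $C(\btau)$ consists of at most two rays, and the values of $\ha$ at their generators form a set satisfying (\ref{two}). $\ \Box$

\vspace{2mm}

We now show that there are no other positive cases.

\begin{proposition}\label{P-cubic}
Let $2\le r\le q$. There is a polynomial map $\bg:\R^q\to{\cal S}^r$ of degree $3$ such that $Q(\bg)={\cal S}^r_+$ and all rays generated by matrices $\by\by^\top$ with $y_1\ne0$ are missing.
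\end{proposition}
{\bf Proof.} Let $\btau$ be a boundary point of $T$ nearest to some interior point. Then $\btau$ lies on a ball contained in $T$, so $C(\btau)$ is a half-space. Choose affine coordinates with $\btau=\bo$ and $C(\btau)=\{t_1\ge0\}$, and put
$$\bg(\bt):=\by(\bt)\by(\bt)^\top+t_1^3I_r,\qquad\by(\bt):=(t_1,\dots,t_r)^\top .$$
Clearly $\bg(T)\subset{\cal S}^r_+$. If $h_1>0$, then $\lambda\bh\in T$ for small $\lambda>0$, and $\bg(\lambda\bh)/\lambda^2\to\by(\bh)\by(\bh)^\top$. These limits are dense in the set of rank-one matrices of ${\cal S}^r_+$, so $Q(\bg)={\cal S}^r_+$.

For $t_1>0$ the matrix $\bg(\bt)$ has rank $r\ge2$, and for $t_1=0$ its first diagonal entry is zero. Hence it never equals $\by\by^\top$ with $y_1\ne0$. $\ \Box$

\begin{proposition}\label{P-quad}
Let $q\ge3$ and suppose that $T$ is not a polytope. There is a polynomial map $\bg:\R^q\to\R^{n+1}$ of degree $2$, with $n\le3$, such that $Q(\bg)$ is proper and has infinitely many missing rays.
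\end{proposition}
{\bf Proof.} By a theorem of Klee \cite{Klee}, a convex body all of whose three-dimensional projections are polytopes is itself a polytope. A map $\bg$ constructed for a projection of $T$ can be composed with that projection, which changes neither its degree nor its set of values. We may therefore assume that $q=3$.

By Proposition \ref{A-poly} (see Appendix), $T$ has an extreme point at which the cone of feasible directions is not finitely generated. Move the origin to this point and write $C:=C(\bo)$.

\vspace{1mm}

{\bf a)} Suppose that $C$ is not polyhedral. A closed convex cone in $\R^3$ that contains a line is polyhedral. So $C$ is proper and has infinitely many extreme rays. Take $\bh_0\in\inte C$ and put
$$\bg(\bt):=\bt+\|\bt\|^2\bh_0 .$$
Then $\bg(\bt)\in\inte C$ for $\bt\in T\setminus\{\bo\}$, and $\bg(\lambda\bt)/\lambda\to\bt$ as $\lambda\downarrow0$. Hence $Q(\bg)=C$ and all its extreme rays are missing.

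\vspace{1mm}

In the remaining situations $C$ is polyhedral, and hence $C\ne\dir(\bo)$. Since $\inte C\subset\dir(\bo)$, some two-dimensional face $\Phi=C\cap\{\ell=0\}$ is not contained in $\dir(\bo)$. Here $\ell$ is a non-zero linear function, non-negative on $C$. Denote $G:=T\cap\{\ell=0\}$. This is a face of $T$, and
\begin{equation}\label{proper}
\cone G=\dir(\bo)\cap\{\ell=0\}\subsetneq\Phi .
\end{equation}

{\bf b)} Suppose that $G$ has infinitely many extreme points. Put
$$\bg(\bt):=\ell(\bt)\,(1,\bt^\top)^\top .$$
As $T\setminus G$ is dense in $T$, we have $Q(\bg)=\cone(\{1\}\times T)$, which is a proper cone in $\R^4$. An extreme point $\bsig$ of $G$ is extreme in $T$, so $(1,\bsig^\top)^\top$ generates an extreme ray. A non-zero vector $\bg(\bt)$ could lie on this ray only for $\bt=\bsig$, but $\bg(\bsig)=\bo$. Hence all these rays are missing.

\vspace{1mm}

{\bf c)} Suppose that $G$ is a polytope. Then $\cone G$ is closed, and it is pointed because $\bo$ is an extreme point. We claim that the set
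$$\Phi_0:=\Phi\setminus\bigl(\cone G\cup(-\cone G)\bigr)$$
is not empty. Otherwise the connected set $\Phi\setminus\{\bo\}$ would be covered by two disjoint relatively closed sets, so that $\Phi\subset\cone G$ or $\Phi\subset-\cone G$. The first inclusion contradicts (\ref{proper}). The second gives $\cone G\subset-\cone G$, hence $\cone G=\{\bo\}$ and $\Phi=\{\bo\}$, which is also false. Being non-empty and relatively open in $\Phi$, the set $\Phi_0$ contains infinitely many pairwise non-parallel vectors.

Choose linear coordinates with $\ell=t_3$, and put
$$\bg(\bt):=\begin{pmatrix}t_1^2+t_3^2&t_1t_2\\ t_1t_2&t_2^2+t_3^2\end{pmatrix}.$$
Then $Q(\bg)\subset{\cal S}^2_+$. Let $\bh\in\Phi_0$. Since $\bg$ is homogeneous and $\bh\in\cl\dir(\bo)$, we have $\bg(\bh)\in Q(\bg)$. This matrix has rank one, so it generates an extreme ray. If $\bg(\bt)=\mu^2\bg(\bh)$ with $\bt\in T$ and $\mu>0$, then $t_3=0$ and $\bt=\pm\mu\bh\in G$, contrary to the choice of $\bh$. Thus we obtain infinitely many missing rays. Any three of them span ${\cal S}^2$, so $Q(\bg)$ is proper. $\ \Box$

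\begin{theorem}\label{T1}
Let $T\subset\R^q$ be a convex body and let $d\ge2$. Every consistent system of degree $d$ on $T$ has a finite closing set iff one of the following conditions holds:
$${\bf I)}\ \ q=1;\qquad{\bf II)}\ \ d=2\mbox{ and }q=2;\qquad{\bf III)}\ \ d=2\mbox{ and $T$ is a polytope}.$$
In all other cases there is a system without a finite closing set whose feasible set is compact and has non-empty interior. It can be chosen with $n=2$ if $d\ge3$, and with $n\le3$ if $d=2$.
\end{theorem}
{\bf Proof.} Sufficiency follows from Propositions \ref{P-line}--\ref{P-plane}. If none of the conditions holds, then either $d\ge3$ and $q\ge2$, or $d=2$, $q\ge3$ and $T$ is not a polytope. Apply Lemma \ref{L-lower} to the map of Proposition \ref{P-cubic} with $r=2$, or to the map of Proposition \ref{P-quad}, respectively. $\ \Box$

\begin{remark}
{\rm The list {\bf I)}--{\bf III)} does not grow if one gives up dual attainment and asks only for a zero duality gap. Let $\bg$ have infinitely many missing rays, and consider the homogeneous system $\bz^\top\bg(\bt)\ge0$, $\bt\in T$. Its valid inequalities are $\beta+\bb^\top\bz\ge0$ with $\beta\ge0$ and $\bb\in Q(\bg)$. Append finitely many of them, and let $\bc$ generate a missing ray that none of the vectors $\bb$ generates. The primal value for the cost $\bc$ is zero, while the dual of the enlarged system is infeasible.}
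\end{remark}

\section{Dimension of closing sets for semialgebraic index sets}\label{s4}

For a semialgebraic body, the failure of finiteness can be measured exactly. Denote by $\delta(T,d)$ the least integer $k\ge0$ such that every consistent system of degree $d$ on $T$ has a semialgebraic closing set of unit vectors of dimension at most $k$.

We use the following facts about a non-empty semialgebraic set $Y$ (see \cite[Section 2.8]{BCR}). Semialgebraic maps do not increase its dimension, and injective ones preserve it. Moreover, $\dim\cl Y=\dim Y$ and $\dim(\cl Y\setminus Y)<\dim Y$.

\begin{theorem}\label{T2}
For a semialgebraic convex body $T\subset\R^q$,
$$\delta(T,d)=\begin{cases}0&\mbox{if $d=2$ and $T$ is a polytope},\\ q-2&\mbox{if $d=2$ and $T$ is not a polytope},\\ q-1&\mbox{if $d\ge3$}.\end{cases}$$
\end{theorem}
{\bf Proof.} By Propositions \ref{P-line} and \ref{P-poly}, we may assume that $q\ge2$ and consider only the last two lines.

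{\it Upper bounds.} The set $Y:=\bnu(T\setminus T_{im})$ has dimension at most $q$. Lemma \ref{L-upper} with $W=\cl Y$ and $B=\cl Y\setminus Y$ gives $\delta(T,d)\le q-1$ for every $d$. If $T_{im}=\emptyset$, this set $B$ is empty.

Now let $d=2$ and $\btau\in T_{im}$. There is a semialgebraic set $\Gamma$ with $C(\btau)=\cone\Gamma$ and $\dim\Gamma\le q-2$. Indeed, if $C(\btau)$ is the whole space or a half-space, then $\Gamma$ can be taken finite. Otherwise $C(\btau)$ is the convex hull of its boundary \cite[Theorem 18.4]{Rock}, and we take the unit vectors of this boundary. Denote
$$Y_1:=\{J_\btau\bh/\|J_\btau\bh\|:\ \bh\in\Gamma,\ J_\btau\bh\ne\bo\},\qquad Y_2:=\bnu(\partial T\setminus T_{im}).$$
Both sets lie in $\hK$, with $\dim Y_1\le q-2$ and $\dim Y_2\le q-1$. Every point of $T$ lies on a segment joining $\btau$ to a point of $\partial T$. Hence (\ref{ray}) gives $\ha(T)\subset\cone(Y_1\cup Y_2)$. Lemma \ref{L-upper} applies with
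$$W=\cl Y_1\cup\cl Y_2,\qquad B=\cl Y_1\cup(\cl Y_2\setminus Y_2),$$
and $\dim B\le q-2$.

{\it Lower bounds.} By Lemma \ref{L-lower}, it is enough to exhibit a semialgebraic family of missing rays of the stated dimension. For $d\ge3$, Proposition \ref{P-cubic} with $r=q$ gives distinct missing rays for all $\by\in\R^q$ with $y_1=1$. This family has dimension $q-1$.

Let $d=2$ and suppose that $T$ is not a polytope. Call a hyperplane tangent if it is the only supporting hyperplane of $T$ at some point. The body $T$ is the intersection of the half-spaces bounded by its tangent hyperplanes \cite[Theorem 18.8]{Rock}, so there are infinitely many such hyperplanes. On the other hand, some non-zero polynomial vanishes on $\partial T$. Each supporting hyperplane that meets $T$ in a set of dimension $q-1$ gives a linear factor of this polynomial, so there are only finitely many of those.

Consequently, some tangent hyperplane $H$ meets $T$ in a set $G$ with $\dim G\le q-2$. Move the origin to a point at which $H$ is the only supporting hyperplane. Then $C(\bo)$ is a half-space, and the map $\bg(\bt):=\bt\bt^\top$ has $Q(\bg)={\cal S}^q_+$. If $\bh\in H\setminus\spn G$, then no non-zero multiple of $\bh$ belongs to $T$, so the ray generated by $\bh\bh^\top$ is missing. The set $H\setminus\spn G$ is non-empty and open in $H$. Hence these rays form a family of dimension $q-2$. $\ \Box$

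\section{Examples}\label{s5}

The first example shows that Proposition \ref{P-plane} is sharp. The other two illustrate the smallest negative cases of Theorem \ref{T1}.

\vspace{2mm}

{\bf Example 1.} Identify $\R^2$ with the plane $s_1+s_2+s_3=1$. Let $Z\subset\R^3$ consist of the six permutations of $(2,1,1)^\top$ and $(1,2,2)^\top$, and put
$$\bg(\bs):=(s_2s_3,\ s_1s_3,\ s_1s_2)^\top,\qquad T:=\{\bs:\ \bz^\top\bg(\bs)\ge0\ \ \forall\,\bz\in Z\}.$$
On this plane,
\begin{align*}
(2,1,1)\,\bg(\bs)&=\tfrac12\bigl(1-s_1^2-(s_2-s_3)^2\bigr),\\
(1,2,2)\,\bg(\bs)&=\tfrac14\bigl(1+6s_1-7s_1^2-(s_2-s_3)^2\bigr).
\end{align*}
Thus $T$ is an intersection of six elliptic discs, and it contains the triangle $\bs\ge\bo$. The cone $Q(\bg)$ is pointed because $Z$ spans $\R^3$. It contains $\R^3_+$, as one sees at the midpoints of the sides of the triangle. So it is proper.

Fix $\varepsilon>0$ and let $\bs(\lambda):=\bigl(-\lambda,\,(2+\varepsilon)\lambda,\,1-(1+\varepsilon)\lambda\bigr)^\top$. As $\lambda\downarrow0$,
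$$\bg(\bs(\lambda))/\lambda\to(2+\varepsilon,-1,0)^\top .$$
This limit has a positive inner product with every $\bz\in Z$, so $\bs(\lambda)\in T$ for small $\lambda>0$. Letting $\varepsilon\downarrow0$, we obtain $\bb:=(2,-1,0)^\top\in Q(\bg)$.

The vector $\bb$ is orthogonal to $(1,2,1)^\top$ and $(1,2,2)^\top$, which are linearly independent and non-negative on $Q(\bg)$. Hence $\bb$ generates an extreme ray. This ray is missing, since $\bg(\bs)$ cannot have exactly one zero component. By symmetry, the six permutations of $\bb$ generate six missing rays. Lemma \ref{L-lower} now gives a system of degree $2$ with $n=2$ and $L=\{\bo\}$ whose closing sets all have at least six elements.

No bound independent of the body exists for polytopes in $\R^3$. If $T$ is a pyramid over an $N$-gon $G$, the map from part {\bf b)} of the proof of Proposition \ref{P-quad} has $N$ missing rays.

\vspace{2mm}

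{\bf Example 2.} On the ball $T=\{\bt\in\R^3:t_1^2+t_2^2+(t_3-1)^2\le1\}$, consider the system
$$(1+x_1)t_1^2+2x_2t_1t_2+(1-x_1)t_2^2+t_3^2\ge0\quad\forall\,\bt\in T .$$
Since $C(\bo)$ is a half-space, this quadratic form is non-negative on $T$ iff it is positive semidefinite. Hence $X$ is the unit disc, $T_{im}=\{\bo\}$, and $Val({\bf P})=-\|\bc\|$. Here
$$\ba(\bt)=(t_1^2+t_2^2+t_3^2,\ t_1^2-t_2^2,\ 2t_1t_2)^\top,$$
and $a_0-(a_1^2+a_2^2)^{1/2}=t_3^2>0$ on $T\setminus\{\bo\}$. Therefore the dual value $-\|\bc\|$ is not attained for any $\bc\ne\bo$. A closing set has to contain every tangent inequality of the disc.

All first derivatives of $\ba$ vanish at the immobile index. So the direct analogues of the inclusions of \cite{KTD} hold in this example, although uniform LP duality fails. After homogenization, the feasible matrices lie in one of the non-exposed faces of the copositive cone over the second-order cone described in \cite{NL}.

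\vspace{2mm}

{\bf Example 3.} For $\bs\in\R^3$, put $u=s_1-s_2$ and $v=s_3$. Require the cubic form
$$(s_1+s_2+s_3)\bigl[(1+x_1)u^2+2x_2uv+(1-x_1)v^2\bigr]+v^3$$
to be non-negative on $\R^3_+$, or equivalently on the standard triangle. Near the point $(\frac12,\frac12,0)^\top$ of the triangle, the pair $(u,v)$ fills a half-disc. Hence $X$ is again the unit disc. On the triangle,
$$\ba=(u^2+v^2+v^3,\ u^2-v^2,\ 2uv)^\top,\qquad a_0-(a_1^2+a_2^2)^{1/2}=v^3 .$$
Thus the dual value $-\|\bc\|$ is attained only when $\bc$ is a non-negative multiple of $(1,0)^\top$. A closing set has to contain all tangent inequalities of the disc except one.

\section{On the relationship with generalized copositive problems and their regularization}\label{s6}

Let ${\cal K}\subset\R^p$, $p\ge2$, be a proper cone. Denote by ${\cal COP}_d({\cal K})$ the cone of forms of degree $d$ that are non-negative on ${\cal K}$. For ${\cal K}=\R^p_+$, this is the cone of copositive matrices if $d=2$, and of copositive tensors if $d\ge3$.

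The cone ${\cal K}$ has a compact base $T$ of dimension $q=p-1$. The restrictions of forms of degree $d$ to the affine hull of $T$ are exactly the polynomials of degree at most $d$. Hence the conic systems ${\cal A}(\bx)\in{\cal COP}_d({\cal K})$ with affine ${\cal A}$ are exactly the systems of degree $d$ on $T$. The dual cone of ${\cal COP}_d({\cal K})$ is generated by the evaluations at points of $T$, so $({\bf D})$ is the Lagrange dual problem. Theorems \ref{T1} and \ref{T2} give the following statement.

\begin{corollary}
Let ${\cal K}\subset\R^p$, $p\ge2$, be a proper cone.
\begin{enumerate}
\item[i)] All consistent systems ${\cal A}(\bx)\in{\cal COP}_2({\cal K})$ have finite closing sets iff $p\le3$ or ${\cal K}$ is polyhedral. For the second-order cone with $p\ge3$, the worst-case dimension of a closing set is $p-3$.
\item[ii)] For $d\ge3$, all consistent systems ${\cal A}(\bx)\in{\cal COP}_d({\cal K})$ have finite closing sets iff $p=2$. For ${\cal K}=\R^p_+$, the worst-case dimension of a closing set is $p-2$.
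\end{enumerate}
\end{corollary}

The regularized problem of \cite{KT,KTD} does more than append inequalities: it also discards a neighbourhood of the immobile indices. We say that system (\ref{S}) admits a {\it regular description} if
\begin{equation}\label{reg}
X=\{\bx:\ (1,\bx^\top)\ba(\bt)\ge0\ \ \forall\,\bt\in\Omega,\quad(1,\bx^\top)\bb\ge0\ \ \forall\,\bb\in B\}
\end{equation}
for some compact $\Omega\subset T\setminus T_{im}$ and some finite $B$. For this stronger property the low-dimensional exceptions disappear.

\begin{theorem}\label{T3}
Let $T\subset\R^q$ be a convex body and let $d\ge2$. Every consistent system of degree $d$ on $T$ admits a regular description iff $d=2$ and $T$ is a polytope.
\end{theorem}
{\bf Proof.} $\Leftarrow)$ This is the known direction. Take $\Omega$ and $B\cup F$ from Proposition \ref{P-poly}. If $\bx$ satisfies the constraints given by $F$, then $(1,\bx^\top)\ba=(1,\bx^\top)\ha$. By (\ref{Om}), the remaining constraints then imply (\ref{S}).

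$\Rightarrow)$ Consider a system obtained from a map $\bg$ by Lemma \ref{L-lower}. Its cone $\cl K$ is pointed, and $T_{im}$ is the zero set of $\bg$ in $T$. If (\ref{reg}) holds, then $\ba(\Omega)\cup(B\setminus\{\bo\})\cup\{\ve_0\}$ is a compact subset of $\cl K\setminus\{\bo\}$. Its conic hull is closed, and equals $\cl K$ by Lemma \ref{L-Farkas}. Therefore
\begin{equation}\label{almost}
\mbox{all but finitely many extreme rays of $Q(\bg)$ meet $\bg(\Omega)$.}
\end{equation}
This fails for the maps of Propositions \ref{P-cubic} and \ref{P-quad}. Two situations remain.

Let $q=1$ and $d\ge3$. We may assume that $T=[0,1]$, and we take $\bg(t)=t\,(1,t,t^2)^\top$. The vectors $\bg(t)$, $0<t\le1$, generate distinct extreme rays. Since $\Omega$ omits a neighbourhood of $0$, (\ref{almost}) fails.

Let $q=d=2$, and suppose that $T$ is not a polygon. Closed convex cones in the plane are finitely generated. So by Proposition \ref{A-poly} there are an extreme point, say $\bo$, and a vector $\bh\in C(\bo)\setminus\dir(\bo)$. Take $\bg(\bt)=\bt\bt^\top$, for which $Q(\bg)\subset{\cal S}^2_+$ is proper, and pairwise non-parallel vectors $\bh_k\in\inte C(\bo)$ tending to $\bh$. The matrices $\bh_k\bh_k^\top$ generate distinct extreme rays, and $-\bh_k\notin C(\bo)$. By (\ref{almost}), for all large $k$ we have $\lambda_k\bh_k\in\Omega$ with some $\lambda_k>0$. Since $\Omega$ is compact and omits $\bo$, we obtain $\lambda\bh\in T$ for some $\lambda>0$. This contradicts the choice of $\bh$. $\ \Box$

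\vspace{2mm}

In particular, for planar bodies other than polygons, Proposition \ref{P-plane} cannot be obtained through a description of the form (\ref{reg}).

\section{Conclusions}\label{s7}

We have found all convex bodies and all degrees $d\ge2$ for which uniform LP duality can always be restored by finitely many linear inequalities. Apart from quadratic systems on polytopes, which are the systems treated in \cite{KTD}, this happens only on intervals and for quadratic systems on planar bodies. For semialgebraic bodies we have also found the exact dimension of the family of inequalities needed in the worst case. Unbounded and non-convex index sets are not covered. We do not know whether two decision variables always suffice in Proposition \ref{P-quad}; a third is used only in part {\bf b)} of its proof.

\appendix
\section{Appendix}

\begin{proposition}\label{A-norm}
If $Q:=Q(\bg)\subset\R^{n+1}$ is proper, then there is a non-singular matrix $M$ such that, for $\ba=M\bg$, the set $X$ is compact with non-empty interior and $K=M\cone\bg(T)$.
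\end{proposition}
{\bf Proof.} Take $\bw\in\inte Q$ and $\bz\in\inte Q^*$ with $\bz^\top\bw=1$, where $Q^*$ is the dual cone. Let $M$ map $\bw$ to $\ve_0$ and $\bz^\perp$ onto $\ve_0^\perp$. Then $M^\top\ve_0=\bz$.

A convex set has the same interior as its closure. Hence $\ve_0$ is an interior point of $M\cone\bg(T)$, and so $K=M\cone\bg(T)$. The inclusion $\ve_0\in\inte K$ implies that $X=\{\bx:(1,\bx^\top)^\top\in K^*\}$ is compact. Finally, $M^\top\ve_0\in\inte Q^*$ means that $\ve_0\in\inte K^*$, so $\bo\in\inte X$. $\ \Box$

\vspace{2mm}

The last statement is a variant of the classical local characterizations of polyhedra (cf.\ \cite{Klee}).

\begin{proposition}\label{A-poly}
If $\dir(\bsig)$ is finitely generated for every extreme point $\bsig$ of a convex body $T$, then $T$ is a polytope.
\end{proposition}
{\bf Proof.} Let $\btau\in T$. Write $\btau$ as a convex combination of extreme points with positive weights, and let $\bsig$ be one of them. Then $\pm(\btau-\bsig)\in\dir(\btau)$. From $T-\btau=(T-\bsig)+(\bsig-\btau)$ we get
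$$\dir(\btau)=\dir(\bsig)+\R\,(\btau-\bsig).$$
Hence $\dir(\btau)=\cone\{\bh_1,\dots,\bh_k\}$, where after scaling $\btau+\bh_i\in T$ for all $i$.

By Carath\'eodory's theorem, every $\bh\in\dir(\btau)$ is a non-negative combination of linearly independent vectors $\bh_i$, with coefficients of order $O(\|\bh\|)$. Thus $\btau+\bh\in T$ for all sufficiently short $\bh\in\dir(\btau)$. It follows that every $\bt\in T\setminus\{\btau\}$ close to $\btau$ is the midpoint of the points $\btau$ and $\btau+2(\bt-\btau)$ of $T$, and so is not extreme. Therefore the set of extreme points has no accumulation point in the compact set $T$, and it is finite. $\ \Box$

\end{document}
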